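\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\tth}{\tilde\theta}
\newcommand{\be}{\boldsymbol e}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Steady-State Errors of Long Affine Projection Filters under Varying Projection Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine projection algorithm speeds up adaptive filtering by reusing its most recent samples. Although it has been in use for four decades, its steady-state error is known only through approximations, which disagree about the effect of the projection order $K$. We treat the algorithm as a rehearsal-based learner and determine its adaptation, memory and generalization errors in closed form for long filters. The results concern the actual tapped delay line and use no independence assumption. They hold for every fixed order, every step size in $(0,2)$, and colored input and noise, with a remainder of order $p^{-1/2}$ up to logarithms at filter length $p$. The first two formulas also cover a drifting target. Two consequences stand out at unit step size with white noise of variance $\sigma^2$ and a fixed target. First, the excess error on an independent input equals $\sigma^2$ for every order and every input spectrum. Second, the mean-square error of the running filter lies between $2\sigma^2$ and $\binom{2K}{K}\sigma^2$, and both bounds are sharp. Data reuse can therefore have an exponential cost, and this cost need not be monotone in $K$.
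\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{cho} cancellers and equalizers must identify a linear system from a signal that arrives one sample at a time, and must follow that system as it changes. The normalized least-mean-squares (NLMS) filter does so by making the smallest change of weights that fits the newest sample. It becomes slow when the signal is correlated. The standard remedy is the affine projection algorithm (APA) \cite{ozeki}, which refits the $s$ preceding samples as well. The number $K=s+1$ is called the projection order.

The price of this reuse has remained unsettled. Consecutive regressors are shifts of one another, so the weights depend on the current regressor. Each noise sample is used $K$ times, so the weights also depend on the current noise vector. Existing analyses simplify these dependences by assumption. Some conclude that the excess error does not depend on $K$, and others that it is proportional to $K$ \cite{sankaran,shin}. What error does the filter actually settle to? Can a higher order lower that error, and how far can it raise it?

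We adapt our three error measures from the work of He, Bai and Yang \cite{he} on continual learning. They view rehearsal as a least-change projection onto new and stored data, make the number of stored samples the variable of interest, and obtain separate closed forms for adaptation, memory and generalization. In their Gaussian model, isotropy evaluates the energy removed by a projection. A delay line is not isotropic, but it is invariant under time shifts. We show that this is enough, because the energy balance of the projection then holds at each frequency separately. Distinguishing the three errors also turns out to be essential: the independence assumption identifies two of them that can differ exponentially. Our contributions are the following.

\begin{itemize}
\item We prove closed forms for the steady-state and tracking error of long APA filters, for their error on past samples and, for a fixed target, for the full weight-error covariance.
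\item At unit step size, we find the exact range of the steady-state error over all input spectra. It runs from $2\sigma^2$ to $\binom{2K}{K}\sigma^2$, while the generalization error stays at $\sigma^2$.
\item We show that the error caused by drift falls with the order to an explicit floor, and that adaptation and memory errors can both be non-monotone in the order.
\end{itemize}

\section{Related Work}

Analyses of the APA have relied on simplified statistical models. Sankaran and Beex \cite{sankaran} take independent regressors with finitely many orientations. Shin and Sayed \cite{shin} combine energy conservation with separation assumptions, and obtain both an order-independent and an order-proportional approximation. Paul and Ogunfunmi \cite{paul} include the dependence of the weights on past noise. De Almeida et al.\ \cite{almeida} model autoregressive inputs at unit step size and identify the filtering of the noise by the prediction polynomial. Closest to our setting, Altieri \cite{altieri} studies the correlation between noise and errors for long filters with stationary input, and derives an approximate steady-state formula for small step size. To our knowledge, no exact formula has been proved for a general step size and input spectrum.

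More is known about the LMS filter, which reuses no data. Exact moment recursions are available for short filters \cite{florian,douglas}. Butterweck's wave theory \cite{butter03,butter11} describes the steady state of an infinitely long delay line, and Rupp \cite{rupp16} gives another long-filter analysis. Our case $s=0$ is a counterpart of the wave theory for NLMS. The subject of this paper is the dependence on $s$.

Peng and Vidal \cite{peng} have pointed out that the APA is a replay method. Several tools below are also borrowed. The auxiliary weight vector is a version of the one in the fast APA \cite{gay}. The description of an adaptive filter as a lossless system with feedback follows Rupp and Sayed \cite{ruppsayed}. Oswald and Zhou \cite{oswald} applied triangular truncation to Kaczmarz iterations. The function $f$ in Appendix~\ref{app:prop} is the classical Schur iterate of the input spectrum \cite{simon}.

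\section{Preliminaries}

\textbf{Notation.} The variable $z$ lies on the unit circle, and $\av f$ is the mean of $f$ over the circle. Let $\mathcal W$ be the algebra of series $f=\sum_{k\in\mathbb Z}f_kz^k$ with real coefficients and $\sum_k(1+|k|)|f_k|<\infty$. If $f\in\mathcal W$ has no zero on the circle, then $1/f\in\mathcal W$, by Wiener's lemma and $(1/f)'=-f'/f^2$. We call $f$ causal if $f_k=0$ for $k<0$. We write $(f*c)_t=\sum_kf_kc_{t-k}$, $T_n(f)=(f_{i-j})_{0\le i,j<n}$, and $Z_n=T_n(z)$ for the shift matrix. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random vector, $\|A\|_k=(\E|A|^k)^{1/k}$.

\textbf{Data.} A scalar input $(u_t)_{t\in\mathbb Z}$ feeds a delay line of length $p$, and the filter observes
\begin{equation}
x_t=(u_t,u_{t-1},\dots,u_{t-p+1})^\top,\qquad y_t=x_t^\top w_t^*+v_t,\qquad\text{where } w_t^*=w_{t-1}^*+\xi_t .
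\end{equation}

\begin{assumption}\label{as1}
We have $u=h*\eta$ and $v=b*\epsilon$ for causal $h,b\in\mathcal W$, and $h$ has no zero on the circle. The $\eta_t$ are i.i.d., centered and sub-Gaussian with unit variance. The $\epsilon_t$ are i.i.d.\ $N(0,1)$. The $\xi_t$ are i.i.d.\ $N(0,p^{-2}T_p(D))$ for some nonnegative $D\in\mathcal W$. The three sequences are independent.
\end{assumption}

The input spectrum is $S=|h|^2=\sum_kr_kz^k$ and the noise spectrum is $V=|b|^2$.

\begin{remark}
Every stable ARMA input with a positive spectrum is covered. The scale $p^{-2}$ is the one at which drift and noise cause errors of the same order. A fixed target corresponds to $D=0$.
\end{remark}

\textbf{Affine projection estimator.} Let $X_t=[x_t,\dots,x_{t-s}]$ and $\boldsymbol y_t=(y_t,\dots,y_{t-s})^\top$. With step size $\mu$ and regularization $\delta$, the APA is
\begin{equation}\label{eq:apa}
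w_t=w_{t-1}+\mu X_t(X_t^\top X_t+\delta pI)^{-1}\be_t,\qquad \be_t=\boldsymbol y_t-X_t^\top w_{t-1}.
\end{equation}
By the \emph{unit-step} APA we mean $\mu=1$ and $\delta=0$. It returns the point closest to $w_{t-1}$ that fits all $s+1$ samples. This is the overparameterized estimator of \cite{he} with one new sample per task and a first-in, first-out buffer.

\begin{assumption}\label{as2}
The parameters $s\ge0$, $\mu\in(0,2)$ and $\delta\ge0$, the functions $h,b,D$ and the law of $\eta_t$ are fixed as $p$ grows. If $\delta=0$, then $\eta_t$ is Gaussian.
\end{assumption}

Constants $C$ depend only on these fixed data and may change between occurrences. We write $\tO(a)$ for a quantity bounded by $Ca\log^Cp$, and $p$ is always sufficiently large.

\textbf{Evaluation metrics.} Put $\theta_t=w_t^*-w_t$ and $e_t=y_t-x_t^\top w_{t-1}$, and start from any deterministic $\theta_0$. The adaptation error, the memory error at age $j\ge0$ and the generalization error are
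\begin{equation}\label{eq:metrics}
\mathcal A=\lim_{t\to\infty}\E e_t^2,\qquad
\mathcal M_j=\lim_{t\to\infty}\E(y_{t-j}-x_{t-j}^\top w_t)^2,\qquad
\mathcal G=\lim_{t\to\infty}\E\,\theta_t^\top T_p(S)\theta_t .
\end{equation}
These limits are taken at fixed $p$, and we prove that they exist. The quantity $\mathcal A$ is the usual steady-state mean-square error. The quantity $\mathcal G$ is the excess error of the frozen filter on an independent copy of the input. For $V=\sigma^2$ and $D=0$, the independence assumption would give $\mathcal A=\sigma^2+\mathcal G$. A superscript $\infty$ denotes the further limit $p\to\infty$.

\textbf{Transfer functions of data reuse.} Let $R=T_{s+1}(S)$, $M=\mu(R+\delta I)^{-1}$ and $\iota=(1,0,\dots,0)^\top$. Since $\|I-RM\|<1$, the vectors
\begin{equation}\label{eq:g}
g=\bigl(I-zZ_{s+1}(I-RM)\bigr)^{-1}\iota,\qquad \alpha=Mg=(\alpha_0,\dots,\alpha_s)^\top
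\end{equation}
have entries in $\mathcal W$. All results are expressed through
\begin{equation}\label{eq:FWJ}
F=\sum_{i=0}^sz^{-i}\alpha_i,\qquad W=g^*(2M-MRM)g,\qquad J=1+\sum_{i=0}^s\alpha_i\sum_{l\ge1}r_{l+i}z^l,\qquad\Theta=\frac{|F|^2}{W}.
\end{equation}
Here $F$ is the total gain applied to a sample during its stay in the buffer, $W$ is the energy removed per unit of error power, and $J$ describes the feedback of recent updates on the next error. None of them vanishes on the circle (Lemma~\ref{lem:id}).

For $\delta=0$, we have $g=(1,\lambda z,\dots,(\lambda z)^s)^\top$ with $\lambda=1-\mu$. For the unit-step APA, let $\pi=1+\pi_1z+\dots+\pi_sz^s$ be the order-$s$ prediction-error polynomial of the input, and let $\tau_s=\av{|\pi|^2S}$ be the prediction-error variance. The normal equations say that $(\pi S)_0=\tau_s$ and $(\pi S)_l=0$ for $1\le l\le s$. Hence
\begin{equation}\label{eq:unit}
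\alpha_i=\frac{\pi_i}{\tau_s},\qquad F=\frac{\bar\pi}{\tau_s},\qquad W=\frac1{\tau_s},\qquad J=\frac1{\tau_s}\sum_{l\ge0}(\bar\pi S)_lz^l,\qquad\Theta=\frac{|\pi|^2}{\tau_s}.
\end{equation}
The partial autocorrelation at lag $s+1$ is $\kappa_{s+1}=(\pi S)_{s+1}/\tau_s$.

\section{Main Results}

We give one theorem for each error and discuss what it says about the projection order. A final proposition compares adaptation with generalization over all input spectra.

\begin{theorem}[Adaptation error]\label{thm:A}
Under Assumptions~\ref{as1} and~\ref{as2},
\begin{equation}\label{eq:Psi}
\mathcal A=\av\Psi+\tO(p^{-1/2}),\qquad
\Psi=\underbrace{\frac{V(1+S\Theta)}{|J|^2}}_{\text{noise term}}+\underbrace{\frac DW}_{\text{drift term}} .
\end{equation}
More generally, in steady state $\E(f*e)_t^2=\av{|f|^2\Psi}+\tO(p^{-1/2})$ for every fixed $f\in\mathcal W$, with constants that also depend on $f$.
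\end{theorem}

Appendix~\ref{app:A} contains the proof. The second statement identifies $\Psi$ as the limiting spectrum of the error signal.

\textbf{A higher order reduces the error caused by drift, down to a floor.} For $\delta=0$,
\[
W=(1-\lambda^2)\,g^*R^{-1}g=(1-\lambda^2)\max_{\deg P\le s}\frac{|P(\lambda z)|^2}{\av{|P|^2S}},
\]
which is nondecreasing in $s$. Let $S^{\rm o}$ be the outer function with $|S^{\rm o}|^2=S$ on the circle. By Szeg\H{o}'s theorem on Christoffel functions \cite{simon}, the maximum tends to $(1-\lambda^2)^{-1}|S^{\rm o}(\lambda z)|^{-2}$ as $s\to\infty$. The drift error therefore decreases to $\av{D\,|S^{\rm o}(\lambda z)|^2}$. At unit step it equals $\tau_s\av D$.

\textbf{For white input, reuse only changes the effective step size.} If $S=r_0$, $V=\sigma^2$ and $\delta=0$, then $J=1$, $F=(1-\lambda^K)/r_0$ and $W=(1-\lambda^{2K})/r_0$. Thus
\[
\mathcal A^\infty=\frac{2\sigma^2}{1+\lambda^{K}}+\frac{r_0\av D}{1-\lambda^{2K}},
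\]
which is the error of NLMS with step size $1-\lambda^K$.

\begin{theorem}[Memory error]\label{thm:M}
Under Assumptions~\ref{as1} and~\ref{as2}, for every fixed $j\ge0$, with constants that also depend on $j$,
\begin{equation}
\mathcal M_j=\av{|\Gamma_j|^2\Psi}+\tO(p^{-1/2}),\qquad \Gamma_j=1-\sum_{l=0}^jz^{-l}\sum_{i=0}^sr_{l-i}\alpha_i .
\end{equation}
\end{theorem}

This is proved in Appendix~\ref{app:M}.

\textbf{Reuse protects the buffer, but it can harm the samples just outside it.} At unit step, \eqref{eq:unit} gives $\Gamma_j=0$ for $j\le s$ and $\Gamma_{s+1}=-\kappa_{s+1}z^{-s-1}$. Consequently,
\begin{equation}
\mathcal M_{s+1}^\infty=\kappa_{s+1}^2\,\mathcal A^\infty .
\end{equation}
A sample that leaves the buffer immediately acquires a fixed fraction of the adaptation error. Section~\ref{sec:ex} gives an input for which this exceeds the error at the same age without any reuse.

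\begin{theorem}[Generalization error]\label{thm:G}
Under Assumptions~\ref{as1} and~\ref{as2}, if $D=0$, then
\begin{equation}
\Bigl\|\lim_{t\to\infty}\E\,\theta_t\theta_t^\top-\frac1pT_p(V\Theta)\Bigr\|_*=\tO(p^{-1/2}).
\end{equation}
In particular, $\mathcal G=\av{SV\Theta}+\tO(p^{-1/2})$ and $\lim_t\E|\theta_t|^2=\av{V\Theta}+\tO(p^{-1/2})$.
\end{theorem}

Appendix~\ref{app:G} gives the proof.

\textbf{The generalization error is proportional to the order for small steps and independent of it at unit step.} Let $V=\sigma^2$, $\delta=0$ and $\boldsymbol z=(1,z,\dots,z^s)^\top$, so that $F=\mu\boldsymbol z^*R^{-1}g$. The Cauchy--Schwarz inequality gives $\Theta\le\frac\mu{2-\mu}\boldsymbol z^*R^{-1}\boldsymbol z$. Since $\av{S\,\boldsymbol z^*R^{-1}\boldsymbol z}=\tr(R^{-1}R)=K$, we obtain
\begin{equation}
\mathcal G^\infty\le\frac{K\mu}{2-\mu}\,\sigma^2 .
\end{equation}
As $\mu\to0$, we have $g\to\boldsymbol z$, and the ratio of the two sides tends to one. At unit step, \eqref{eq:unit} gives $\mathcal G^\infty=\sigma^2\av{|\pi|^2S}/\tau_s=\sigma^2$. Each of the two classical predictions therefore describes $\mathcal G$ in one regime. Neither describes the error of the running filter at unit step, as the next result shows.

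\begin{proposition}[Sharp range]\label{prop}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold with $V=\sigma^2>0$ and $D=0$. The unit-step APA of order $K=s+1$ has $\mathcal G^\infty=\sigma^2$ and
\begin{equation}
2\sigma^2\le\mathcal A^\infty\le\binom{2K}{K}\sigma^2 .
\end{equation}
The lower bound is attained if and only if $r_1=\dots=r_s=0$. The upper bound is the supremum over input spectra, and it is approached by autoregressive inputs of order $K$.
\end{proposition}

The proof is in Appendix~\ref{app:prop}. In particular, the relation $\mathcal A^\infty=\sigma^2+\mathcal G^\infty$ fails whenever the input is correlated at some lag covered by the buffer. The excess error of the running filter can be of order $4^K/\sqrt K$ times that of the frozen filter.

\section{Illustration on an Autoregressive Input}\label{sec:ex}

The numbers in this section are evaluations of the formulas, not simulation results. Consider the unit-step APA with $V=\sigma^2$ and constant drift spectrum $D=q$. Let the input be autoregressive of order three, with $r_0=1$ and $(\kappa_1,\kappa_2,\kappa_3)=(\frac23,-\frac45,-\frac34)$. Then $r_1=\frac23$ and $r_2=0$, and the prediction-error polynomials of orders one to three are
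\[
1-\tfrac23z,\qquad 1-\tfrac65z+\tfrac45z^2,\qquad 1-\tfrac35z-\tfrac1{10}z^2+\tfrac34z^3 .
\]
Table~\ref{tab} follows from the three theorems and from \eqref{eq:schur} in Appendix~\ref{app:prop}.

\begin{table}[h]
\centering\normalsize
\caption{Long-filter errors of the unit-step APA. The last three columns are for $q=0$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Reused samples & $\mathcal A^\infty$ & $\mathcal M_2^\infty/\sigma^2$ & $\mathcal G^\infty/\sigma^2$ & $\E|\theta_t|^2/\sigma^2$\\
\midrule
$s=0$ & $2\sigma^2+q$ & $8/9$ & $1$ & $1$\\
$s=1$ & $3.6\sigma^2+5q/9$ & $2.304$ & $1$ & $2.6$\\
$s=2$ & $3.28\sigma^2+q/5$ & $0$ & $1$ & $15.4$\\
$s\ge3$ & $3.865\sigma^2+7q/80$ & $0$ & $1$ & $773/35$\\
\bottomrule
\end{tabular}
\end{table}

Even without drift, the adaptation error rises, falls and rises again as $s$ grows. Reusing one sample more than doubles the memory error at age two. The weight error grows by a factor of about $22$, and the generalization error does not change.

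\begin{remark}[Turning point]
For $1.6<q/\sigma^2<5.2$, the adaptation error has its unique minimum at $s=2$. Below this interval NLMS is best, and above it $s\ge3$ is best.
\end{remark}

\section{Conclusion}

An energy balance for the affine projection algorithm leads to exact steady-state formulas for long filters on a true delay line. They show that the projection order affects adaptation, memory and generalization in different ways. At unit step with white noise and a fixed target, reuse leaves generalization unchanged and can make adaptation exponentially worse, with sharp constant $\binom{2K}K$. Our analysis keeps the order fixed as the filter grows. It does not cover orders proportional to the filter length, or the weight-error covariance under drift.

\appendices

\section{Auxiliary Lemmas}

Put $S_+=r_0/2+\sum_{k\ge1}r_kz^k$, so that $S=S_++\bar S_+$.

\begin{lemma}[Transfer identity]\label{lem:id}
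On the circle, $W>0$ and
\begin{equation}\label{eq:id}
2\re(\bar FJ)=W+S|F|^2 .
\end{equation}
Hence $F$ and $J$ do not vanish, $Q:=J/F-S_+$ belongs to $\mathcal W$, and $\Omega:=Q+\bar Q=1/\Theta>0$.
\end{lemma}

\begin{proof}
We have $2M-MRM\succeq(2-\mu)M\succ0$ and $g_0=1$, so $W>0$. Put $\beta_i=z^{-i}\alpha_i$ and $\rho_k=r_kz^k$. Then $F=\sum_i\beta_i$ and $J=1+\sum_i\beta_i\sum_{k>i}\rho_k$, which gives
\begin{equation}\label{eq:FQ}
J-FS_+=1-\sum_i\beta_i\Bigl(\frac{\rho_0}2+\sum_{k=1}^i\rho_k\Bigr).
\end{equation}
By \eqref{eq:g}, $g_{j+1}=z(g_j-(R\alpha)_j)$. Induction gives $z^{-j}g_j=1-\sum_i\beta_i\sum_{k=i-j+1}^i\rho_k$. Insert this into $W=\alpha^*g+g^*\alpha-\alpha^*R\alpha$ and use $\bar\rho_k=\rho_{-k}$:
\[
W=2\re F-\sum_{i,j}\bar\beta_j\beta_i\Bigl(\sum_{k=i-j+1}^i\rho_k+\sum_{k=-j}^{i-j-1}\rho_k+\rho_{i-j}\Bigr)=2\re F-\sum_{i,j}\bar\beta_j\beta_i\sum_{k=-j}^i\rho_k .
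\]
By \eqref{eq:FQ}, the right side equals $2\re(\bar F(J-FS_+))$.
\end{proof}

Write $G_{t,t'}=x_t^\top x_{t'}/p$, $R_t=X_t^\top X_t/p$ and $M_t=\mu(R_t+\delta I)^{-1}$. Call an interval $\mathcal I$ of $n$ consecutive times \emph{exciting} if
\[
\tfrac12(\min S)\,nI\preceq\sum_{t\in\mathcal I}x_tx_t^\top\preceq2(\max S)\,nI .
\]

\begin{lemma}[Input estimates]\label{lem:input}
(a) For all $t,t'$ and $a>0$, we have $\Pr(|G_{t,t'}-r_{t-t'}|>a)\le2e^{-p\min(a,a^2)/C}$.

(b) An interval of length $n\ge Cp$ is exciting with probability at least $1-Cpe^{-n/(Cp)}$.

(c) Every fixed moment of $\|M_t\|$ is bounded uniformly for large $p$.
\end{lemma}

\begin{proof}
The Hanson--Wright inequality \cite{rv} says that $\eta^\top A\eta$ deviates from its mean by more than $a$ with probability at most $2\exp(-C^{-1}\min\{a^2/\|A\|_F^2,a/\|A\|\})$. It applies to quadratic forms in $u$ by truncating $h$ and passing to the limit, since filtering multiplies both norms by at most a constant. For (a), both $\|A\|$ and $\|A\|_F^2$ are at most $1/p$.

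For (b), take $\mathcal I=[1,n]$. Set $u$ to zero outside $[2-p,n]$, and let $x_t'$ be the resulting regressors. The matrix $H=\sum_{t\in\mathbb Z}x_t'x_t'^\top$ is Toeplitz, say $H=(H_{i-j})$. The terms with $t\le0$ sum to a matrix of norm at most $\max_z|\sum_{t=2-p}^0u_tz^t|^2$. Those with $t>n$ sum to one of norm at most $\max_z|\sum_{t=n-p+2}^nu_tz^t|^2$. The expectation of each of these two matrices has norm at most $p\max S$. Also,
\[
\|H-\E H\|\le\max_z\Bigl|\sum_{|k|<p}(H_k-\E H_k)z^k\Bigr| .
\]
Thus $\|\sum_{t\in\mathcal I}x_tx_t^\top-nT_p(S)\|$ is at most $Cp$ plus the sup norms of three real trigonometric polynomials of degree less than $p$. At fixed $z$, each is a quadratic form in $u$ with mean $O(p)$, $\|A\|\le2p$ and $\|A\|_F^2\le4np$. By Bernstein's inequality for derivatives, each sup norm is at most twice the maximum over $8p$ equally spaced points. Apply Hanson--Wright with $a$ a small multiple of $n$ and take a union bound.

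Part (c) is trivial if $\delta>0$. If $\delta=0$, keep every $K$th row of $X_t$ to obtain a matrix $X'$ with $\lfloor p/K\rfloor$ rows. Its entries are distinct samples of $u$. Hence $X'$ has the law of $\sqrt{\min S}$ times a standard Gaussian matrix plus an independent matrix. Now $\tr(X_t^\top X_t)^{-1}\le\tr(X'^\top X')^{-1}$, and the latter is the sum of the inverse squared distances from each column of $X'$ to the span of the others. Conditionally on the independent matrix and the other columns, such a squared distance stochastically dominates $(\min S)\chi^2_{\lfloor p/K\rfloor-s}$. Finally, $\E(\chi^2_n)^{-k}=O(n^{-k})$ for fixed $k$ and $n>2k$.
\end{proof}

Call an event \emph{rare} if its probability is at most $p^Ce^{-(\log p)^2/C}$. Suppose that $A$ and $A'$ have eighth moments at most $p^C$, and that $|A|\le a$ outside a rare event. H\"older's inequality gives
\begin{equation}\label{eq:trunc}
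\|AA'\|_2\le a\|A'\|_2+O(1/p).
\end{equation}
No independence is needed. By Lemma~\ref{lem:input}, this applies with $a=\tO(p^{-1/2})$ to $G_{t,t'}-r_{t-t'}$, $M_t-M$ and $R_tM_t-RM$. It also applies with $a=\log p$ to $u_t$, and with $a=C\sqrt p$ to $|x_t|$. These bounds are uniform in the time indices.

\begin{lemma}[Steady state]\label{lem:stat}
The recursion for $\theta_t$ has a stationary solution that is a function of $(\eta_k,\epsilon_k,\xi_k)_{k\le t}$. The limits in \eqref{eq:metrics} and Theorem~\ref{thm:G} exist and equal their stationary values. In steady state, $\|\theta_t\|_{16}\le Cp^8$ and $\|\be_t\|_2\le C$.
\end{lemma}

\begin{proof}
Let $\bv_t$ have entries $v_{t-j}-x_{t-j}^\top(w_t^*-w_{t-j}^*)$ for $0\le j\le s$, and let $P_t=X_tM_tX_t^\top/p$. Then $0\preceq P_t\preceq\mu I$ and
\[
\be_t=X_t^\top(\theta_{t-1}+\xi_t)+\bv_t,\qquad
\theta_t=(I-P_t)\theta_{t-1}+\bigl[(I-P_t)\xi_t-X_tM_t\bv_t/p\bigr].
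\]
Every fixed moment of $\bv_t$ and of the bracket is bounded. The product $\Pi_N=(I-P_N)\cdots(I-P_1)$ has norm at most one, and we show that it decays.

Let $N\ge p^8$ and $n=\lfloor N^{1/4}\rfloor\ge p^2$. Outside an event of probability $CN^2e^{-\sqrt n/C}$, all intervals of length $n$ in $[1-s,N]$ are exciting. Then $\|X_t\|^2\le Cn$ and $P_t\succeq x_tx_t^\top/(Cn)$ for $1\le t\le N$. Let $\psi_t=(I-P_t)\psi_{t-1}$ and $\Delta=\sum_{t=1}^n\psi_{t-1}^\top P_t\psi_{t-1}$. We have $|\psi_0|^2-|\psi_n|^2\ge(2-\mu)\Delta$, and $|\psi_t-\psi_0|^2\le n\mu\Delta$ for $t\le n$. Therefore
\[
\frac nC|\psi_0|^2\le\sum_{t=1}^n(x_t^\top\psi_0)^2\le2\sum_{t=1}^n(x_t^\top\psi_{t-1})^2+2\sum_{t=1}^n|x_t|^2|\psi_{t-1}-\psi_0|^2\le Cn^3\Delta .
\]
Each interval thus contracts the squared norm by a factor $1-1/(Cn^2)$. There are at least $n^3$ disjoint intervals, so $\|\Pi_N\|^2\le e^{-n/C}$.

It follows that $\sum_{N\ge0}(\E\|\Pi_N\|^{32})^{1/32}\le Cp^8$. By H\"older's inequality, the series obtained by iterating the recursion into the past converges in $L^{16}$, with norm at most $Cp^8$. It is the stationary solution. The solution with a deterministic start differs from it by $\Pi_t$ applied to the initial difference, which tends to zero in $L^8$. This proves the existence of the limits.

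Expanding $|\theta_t|^2$ gives the energy balance of the projection,
\[
p|\theta_t|^2=p|\theta_{t-1}+\xi_t|^2-\be_t^\top(2M_t-M_tR_tM_t)\be_t+2\be_t^\top M_t\bv_t .
\]
Taking stationary expectations yields $(2-\mu)\E\,\be_t^\top M_t\be_t\le2\E\,\be_t^\top M_t\bv_t+\av D$. By Cauchy--Schwarz, $\E\,\be_t^\top M_t\be_t\le C$. Outside a rare event $M_t\succeq I/C$, and $\be_t$ has eighth moment at most $p^C$. Hence $\|\be_t\|_2\le C$.
\end{proof}

From now on we work in steady state. For random variables or numbers, $A\approx A'$ means $\|A-A'\|_2=\tO(p^{-1/2})$.

Put $\ba_t=M_t\be_t$, with entries $a_t(0),\dots,a_t(s)$, so that $w_t=w_{t-1}+X_t\ba_t/p$. We collect all uses of the sample $x_t$ in one coefficient, and credit them to the weights in advance:
\begin{equation}\label{eq:aux}
c_t=\sum_{i=0}^sa_{t+i}(i),\qquad
\tth_t=\theta_t-\frac1p\sum_{k=0}^{s-1}x_{t-k}\sum_{i=k+1}^sa_{t-k+i}(i).
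\end{equation}
Both variables depend on $\epsilon$ only up to time $t+s$. They and $\ba_t$ have eighth moments at most $p^C$.

\begin{lemma}[Reduction to a scalar feedback]\label{lem:red}
We have $\ba_t\approx(\alpha*e)_t$, $c_t\approx(F*e)_t$ and $\tth_t\approx\theta_t$. Moreover,
\begin{align}
\tth_t&=\tth_{t-1}+\xi_t-x_tc_t/p,\label{eq:R1}\\
(Q*c)_t+\tfrac12G_{t,t}c_t&\approx v_t+x_t^\top\tth_{t-1}.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
The residuals of the reused samples are those left by the previous update. Thus
\[
\be_t=e_t\iota+Z_{s+1}(I-R_{t-1}M_{t-1})\be_{t-1}\approx e_t\iota+Z_{s+1}(I-RM)\be_{t-1},
\]
by \eqref{eq:trunc}. Since $\|I-RM\|<1$, iteration gives $\be_t\approx(g*e)_t$. The first three claims follow from \eqref{eq:trunc}, and \eqref{eq:R1} follows by substitution in \eqref{eq:aux}. Finally,
\[
v_t+x_t^\top(\tth_{t-1}+\xi_t)=e_t-\sum_{k=1}^sG_{t,t-k}\sum_{i=k}^sa_{t-k+i}(i).
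\]
Up to $\approx$, the right side is $e$ filtered by $1-\sum_i\beta_i\sum_{k=1}^i\rho_k$. By \eqref{eq:FQ}, this filter equals $(Q+r_0/2)F$. Since $x_t^\top\xi_t\approx0$ and $r_0c_t\approx G_{t,t}c_t$, we obtain \eqref{eq:R2}.
\end{proof}

We next solve \eqref{eq:R1}--\eqref{eq:R2} on $m=\lceil\log^6p\rceil$ consecutive intervals of length $n=\lceil p\log^2p\rceil$. Put $N=mn$ and $Y=[x_1,\dots,x_N]/\sqrt p$. Let $L$ be the lower triangular matrix with $L+L^\top=Y^\top Y$. Let $\mathcal Q$ be block diagonal with $m$ blocks $T_n(Q)$, and set
\[
\mathcal O=\mathcal Q+\mathcal Q^\top,\qquad\mathcal T=(\mathcal Q+L)^{-1},\qquad B=Y\mathcal T,\qquad\Phi=I-BY^\top .
\]
The symmetric part of $\mathcal Q+L$ is $(\mathcal O+Y^\top Y)/2\succeq(\min\Omega)I/2$. Hence $\mathcal T$ exists and $\|\mathcal T\|\le C$. Let $\mathcal E$ be the event that all $m$ intervals are exciting. It depends only on $u$, and its complement is rare. On $\mathcal E$, both $\|Y\|$ and $\|B\|$ are $\tO(1)$.

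\begin{lemma}[Representation of the weight error]\label{lem:block}
On $\mathcal E$, we have $\|\Phi\|\le e^{-(\log p)^2/C}$. With $\bv=(v_1,\dots,v_N)^\top$,
\begin{equation}\label{eq:rep}
\bigl\|\sqrt p\,\tth_N-\mathbf 1_{\mathcal E}(\zeta-B\bv)\bigr\|_2=\tO(1),\qquad
\zeta=\sum_{k=1}^N(I-BI_{>k}Y^\top)\sqrt p\,\xi_k,
\end{equation}
where $I_{>k}$ projects onto the time coordinates after $k$. Every coordinate of $\tth_t$ has $L^2$ norm $\tO(p^{-1/2})$, uniformly over the coordinates.
\end{lemma}

\begin{proof}
Fix $\psi_0\in\mathbb R^p$. Split $Y$ and $\mathcal TY^\top\psi_0$ into blocks $Y_j$ and $\omega_j$, and let $L_j$ be the diagonal blocks of $L$. Put $\psi_j=\psi_{j-1}-Y_j\omega_j$, so that $\psi_m=\Phi\psi_0$. Block row $j$ of the defining system is $(T_n(Q)+L_j)\omega_j=Y_j^\top\psi_{j-1}$. Therefore
\[
|\psi_{j-1}|^2-|\psi_j|^2=\omega_j^\top T_n(\Omega)\omega_j\ge\frac{|Y_j^\top\psi_{j-1}|^2}{C\|T_n(Q)+L_j\|^2}.
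\]
Split the triangle $L_j$ dyadically. Each of the $O(\log n)$ levels consists of submatrices of $Y_j^\top Y_j$ with disjoint rows and disjoint columns. Hence $\|L_j\|\le C(n/p)\log n$ on $\mathcal E$. Since $|Y_j^\top\psi|^2\ge n|\psi|^2/(Cp)$, each block contracts the squared norm by a factor $1-1/(C\log^4p)$. This proves the bound on $\Phi$.

Now stack \eqref{eq:R2} for $t=1,\dots,N$, and expand $\tth_{t-1}$ by \eqref{eq:R1}. With $\bc=(c_1,\dots,c_N)^\top$, we get
\[
(\mathcal Q+L)\bc=\bv+Y^\top\sqrt p\,\tth_0+\sum_kI_{>k}Y^\top\sqrt p\,\xi_k+\varrho,\qquad\|\varrho\|_2=\tO(1).
\]
Indeed, the errors in \eqref{eq:R2} contribute $\sqrt N\,\tO(p^{-1/2})$. Replacing convolution by $\mathcal Q$ drops $Q_k$ in at most $m|k|$ rows, which contributes at most $\|c_0\|_2\sum_k|Q_k|\sqrt{m|k|}$. By \eqref{eq:R1},
\[
\sqrt p\,\tth_N=\Phi\sqrt p\,\tth_0+\zeta-B\bv-B\varrho .
\]
On $\mathcal E$ the first term is negligible and the last has $L^2$ norm $\tO(1)$. Off $\mathcal E$ the left side is negligible by the moment bounds. This proves \eqref{eq:rep}. Conditionally on $u$, the vector $\zeta-B\bv$ is centered. On $\mathcal E$ its covariance has norm at most $\tO(1)(N/p+1)=\tO(1)$. The last claim follows by stationarity.
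\end{proof}

\section{Proof of Theorem~\ref{thm:A}}\label{app:A}

\textbf{Step 1: energy balance at each frequency.} Fix a real-valued $\varphi\in\mathcal W$, so that $\varphi_k=\varphi_{-k}$, and put $T=T_p(\varphi)$. By \eqref{eq:R1} and the stationarity of $p\,\tth_t^\top T\tth_t$,
\begin{equation}\label{eq:bal}
2\E[c_tx_t^\top T\tth_{t-1}]=\frac1p\E[c_t^2x_t^\top Tx_t]+p\,\E[\xi_t^\top T\xi_t]+2p\,\E[\xi_t^\top T(\tth_{t-1}-x_tc_t/p)] .
\end{equation}
The second term on the right is $\tr(TT_p(D))/p\approx\av{\varphi D}$. In the third, $\tth_{t-1}-x_tc_t/p$ differs from $\theta_{t-1}$ by $1/p$ times a combination of $x_t,\dots,x_{t-s}$ with coefficients bounded in $L^2$. Since $\xi_t$ is independent of $\theta_{t-1}$ and $\xi_t^\top Tx_{t-k}\approx0$, this term is $\approx0$.

We have $Tx_t=\sum_k\varphi_kx_{t+k}$, except that in the $k$th summand at most $|k|$ coordinates are set to zero. By Lemma~\ref{lem:block} and \eqref{eq:trunc}, restoring one coordinate changes the inner product with $\tth_{t-1}$ by $\tO(p^{-1/2})$ in $L^2$. Put $\nu_l=\E c_tc_{t+l}=\nu_{-l}$. Because $\sum_k|k||\varphi_k|<\infty$,
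\begin{equation}\label{eq:shift}
x_t^\top T\tth_{t-1}\approx\sum_k\varphi_kx_{t+k}^\top\tth_{t-1},\qquad
\frac1p\E[c_t^2x_t^\top Tx_t]\approx\nu_0\sum_k\varphi_kr_k .
\end{equation}

Let $d=Q*c-v$. Equation \eqref{eq:R2} says that $x_t^\top\tth_{t-1}\approx d_t+r_0c_t/2$. For $k\ge1$, use \eqref{eq:R1} to move $\tth_{t-1}$ to time $t+k-1$ or $t-k-1$. Up to errors of $L^2$ norm $k\,\tO(p^{-1/2})$,
\begin{align*}
x_{t+k}^\top\tth_{t-1}&=d_{t+k}+\frac{r_0}2c_{t+k}+\sum_{l=0}^{k-1}r_{k-l}c_{t+l},\\
x_{t-k}^\top\tth_{t-1}&=d_{t-k}+\frac{r_0}2c_{t-k}-\sum_{l=1}^{k}r_{k-l}c_{t-l}.
\end{align*}
Add these equations, multiply by $c_t$ and take expectations. The terms containing $r$ cancel, except for $r_k\nu_0$. Summing against $\varphi_k$ gives
\[
2\E[c_tx_t^\top T\tth_{t-1}]\approx2\E[c_t(\varphi*d)_t]+\nu_0\sum_k\varphi_kr_k .
\]
Compare this with \eqref{eq:bal} and \eqref{eq:shift}. Since $\nu$ and $\varphi$ are even and $\Omega=Q+\bar Q$, we obtain
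\begin{equation}\label{eq:freq}
\E[c_t((\varphi\Omega)*c)_t]\approx2\E[c_t(\varphi*v)_t]+\av{\varphi D}.
\end{equation}

\textbf{Step 2: correlation with the noise.} Put $\gamma_j=\E c_t\epsilon_{t-j}$. This sequence is bounded and vanishes for $j<-s$. Fix $j\in\mathbb Z$ and let $\ell=\max(j+s,0)$. By \eqref{eq:R1},
\[
x_t^\top\tth_{t-1}=x_t^\top\tth_{t-1-\ell}+\sum_{k=1}^\ell\bigl(x_t^\top\xi_{t-k}-G_{t,t-k}c_{t-k}\bigr).
\]
The variables $x_t^\top\tth_{t-1-\ell}$ and $x_t^\top\xi_{t-k}$ are independent of $\epsilon_{t-j}$. Multiply \eqref{eq:R2} by $\epsilon_{t-j}$ and take expectations. As $\gamma_{j-k}=0$ for $k>\ell$, we get, uniformly in $j$,
\[
((Q+S_+)*\gamma)_j=b_j+(1+|j|)\,\tO(p^{-1/2}).
\]
Convolving with $1/(Q+S_+)=F/J\in\mathcal W$ gives $\gamma_j=(bF/J)_j+(1+|j|)\tO(p^{-1/2})$. By Parseval's identity,
\begin{equation}\label{eq:cross}
\E[c_t(\varphi*v)_t]=\sum_j(\varphi b)_j\gamma_j\approx\av{\varphi V\re(F/J)}.
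\end{equation}

\textbf{Step 3: the error spectrum.} Given $f\in\mathcal W$, take $\varphi=|f|^2/W$, so that $\varphi\Omega=|f/F|^2$. Lemma~\ref{lem:red} gives $(f*e)_t\approx((f/F)*c)_t$. Thus \eqref{eq:freq} and \eqref{eq:cross} yield
\begin{equation}\label{eq:alt}
\E(f*e)_t^2\approx\Bigl\langle|f|^2\,\frac{2V\re(F/J)+D}{W}\Bigr\rangle .
\end{equation}
By \eqref{eq:id}, $2\re(F/J)=(W+S|F|^2)/|J|^2$, so the fraction equals $\Psi$. Taking $f=1$ gives \eqref{eq:Psi}.\qed

\section{Proof of Theorem~\ref{thm:M}}\label{app:M}

Summing the updates from time $t$ to time $t+j$ gives
\[
y_t-x_t^\top w_{t+j}=e_t-\sum_{l=0}^j\sum_{i=0}^sG_{t,t+l-i}\,a_{t+l}(i)\approx(\Gamma_j*e)_t,
\]
by \eqref{eq:trunc} and Lemma~\ref{lem:red}. Apply Theorem~\ref{thm:A} with $f=\Gamma_j$.\qed

\section{Proof of Theorem~\ref{thm:G}}\label{app:G}

We use the matrices of Lemma~\ref{lem:block}. Write $A\simeq A'$ if $\|A-A'\|_F=\tO(1)$ on $\mathcal E$.

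\textbf{Step 1: an exact identity.} From $\mathcal T^{-1}+\mathcal T^{-\top}=\mathcal O+Y^\top Y$ we get $\mathcal T\mathcal O\mathcal T^\top=\mathcal T+\mathcal T^\top-\mathcal TY^\top Y\mathcal T^\top$. Multiplying by $Y$ and $Y^\top$ gives
\begin{equation}\label{eq:lossless}
B\mathcal OB^\top=I-\Phi\Phi^\top .
\end{equation}

\textbf{Step 2: $B$ turns time shifts into tap shifts.} The delay-line structure implies that $YZ_N-Z_pY$ is supported on the first row and the last column. Likewise, $YZ_N^\top-Z_p^\top Y$ is supported on the last row and the first column. Their nonzero entries are, up to sign, entries of the corresponding row or column of $Y$. Both matrices therefore have Frobenius norm at most $2\|Y\|$. It follows that the commutator $[Y^\top Y,Z_N]$ has Frobenius norm at most $4\|Y\|^2$.

The matrix $L$ is obtained from $Y^\top Y$ by multiplying each diagonal by $0$, $\frac12$ or $1$. Each entry of $[L,Z_N]$ is therefore one of these multiples of the corresponding entry of $[Y^\top Y,Z_N]$. The commutator $[\mathcal Q,Z_N]$ has bounded norm and is supported on $m$ rows and $m$ columns. Consequently,
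\[
[\mathcal T,Z_N]=-\mathcal T[\mathcal Q+L,Z_N]\mathcal T\simeq0,\qquad BZ_N\simeq Z_pB .
\]
The same argument gives $BZ_N^\top\simeq Z_p^\top B$. For a $k$-fold shift the error grows by at most a factor $k$. Hence $BT_N(f)\simeq T_p(f)B$ for every fixed $f\in\mathcal W$.

\textbf{Step 3: the covariance.} The matrix $T_N(z^k)T_N(z^l)-T_N(z^{k+l})$ has at most $|k|$ nonzero entries, each of modulus one. Since $\Theta\Omega=1$, this gives $T_N(V)\simeq T_N(V\Theta)T_N(\Omega)$. Also $\|T_N(\Omega)-\mathcal O\|_F\le\sum_k|\Omega_k|\sqrt{m|k|}=\tO(1)$. By Step 2, \eqref{eq:lossless} and the bound on $\Phi$,
\[
BT_N(V)B^\top\simeq BT_N(V\Theta)\mathcal OB^\top\simeq T_p(V\Theta)(I-\Phi\Phi^\top)\simeq T_p(V\Theta).
\]
In trace norm the total error is $\tO(\sqrt p)$.

When $D=0$, Lemmas~\ref{lem:red} and~\ref{lem:block} give $\|\sqrt p\,\theta_N+\mathbf 1_{\mathcal E}B\bv\|_2=\tO(1)$, while $\|\mathbf 1_{\mathcal E}B\bv\|_2=\tO(\sqrt p)$. Since $\bv$ is independent of $u$,
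\[
\bigl\|p\,\E\,\theta_N\theta_N^\top-\E[\mathbf 1_{\mathcal E}BT_N(V)B^\top]\bigr\|_*=\tO(\sqrt p).
\]
Combine the last two displays and divide by $p$. The two scalar formulas follow from $\tr(T_p(f)T_p(V\Theta))=p\av{fV\Theta}+O(1)$ with $f=S$ and $f=1$.\qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

The value of $\mathcal G^\infty$ was derived after Theorem~\ref{thm:G}. By \eqref{eq:unit}, \eqref{eq:id} and \eqref{eq:alt},
\begin{equation}\label{eq:unitA}
\mathcal A^\infty=2\sigma^2\av{\bar\pi/J},\qquad 2\re(\bar\pi/J)=\frac{1+S|\pi|^2/\tau_s}{|J|^2}.
\end{equation}
The causal function $\pi J$ has positive real part on the circle, and hence in the disc. So neither $\pi$ nor $J$ vanishes in the closed disc.

\textbf{Step 1: a finite formula.} By the normal equations, $\pi S/\tau_s=\bar J+z^{s+1}U$ for a causal $U$ with $U(0)=\kappa_{s+1}$. The function
\[
\pi J-z^{s+1}\bar\pi U=|\pi|^2S/\tau_s-2\re(z^{s+1}\bar\pi U)
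\]
is causal, is real on the circle, and has constant coefficient one. It is therefore identically one. With the causal function $f=U/J$, this reads
\[
1/J=\pi-z^{s+1}\bar\pi f .
\]
By \eqref{eq:unitA}, $|\pi-1/J|^2=|\pi|^2\bigl(1-S/(\tau_s|J|^2)\bigr)$. Hence $|f|<1$ on the circle, and so on the closed disc. We have $f_0=\kappa_{s+1}$ and
\begin{equation}\label{eq:schur}
\frac{\mathcal A^\infty}{2\sigma^2}=\av{|\pi|^2}-\Lambda,\qquad
\Lambda=\av{z^{s+1}f\bar\pi^2}=\sum_{k=0}^{s-1}f_k\,(\pi^2)_{s+1+k}.
\end{equation}
For $s=0$ this gives $\mathcal A^\infty=2\sigma^2$, as claimed. Assume from now on that $s\ge1$.

\textbf{Step 2: the lower bound.} The series $z^{s+1}f(2\bar\pi-1)$ contains only positive powers of $z$, so its mean is zero. Therefore
\[
|\Lambda|=|\av{z^{s+1}f(\bar\pi-1)^2}|\le\max|f|\cdot\bigl(\av{|\pi|^2}-1\bigr).
\]
Since $\max|f|<1$, we have $\mathcal A^\infty\ge2\sigma^2$, with equality exactly when $\pi=1$. This is equivalent to $r_1=\dots=r_s=0$.

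\textbf{Step 3: the upper bound.} Since $\pi$ is a product of $s$ factors $1+\zeta z$ with $|\zeta|<1$, we have $|\pi_i|\le\binom si$. Thus $\av{|\pi|^2}\le\binom{2s}s$.

Write $\pi^2=\prod_{i=1}^{2s}(1+\zeta_iz)$. For fixed $f$, the sum in \eqref{eq:schur} is symmetric in the $\zeta_i$ and affine in each of them. The Grace--Walsh--Szeg\H{o} theorem \cite{rahman} states that any value of such a polynomial at points of a closed disc is also attained when all its arguments equal one point of that disc. Hence, for some $|\zeta|\le1$,
\[
\Lambda=\zeta^{s+1}\sum_{k\ge0}f_k\zeta^k\binom{2s}{s+1+k}.
\]
For every integer $k$,
\[
\binom{2s}{s+1+|k|}=\binom{2s+2}{s+1+k}\frac{(s+1-|k|)_+\,(s-|k|)_+}{(2s+2)(2s+1)} .
\]
The three factors that depend on $k$ are the Fourier coefficients of $|1+z|^{2s+2}$, $|1+\dots+z^s|^2$ and $|1+\dots+z^{s-1}|^2$. A convolution of nonnegative functions is nonnegative. So the left side is the coefficient sequence of a nonnegative function $\mathcal K$ with mean $\binom{2s}{s+1}$. It follows that $|\Lambda|\le|\av{f(\zeta z)\mathcal K}|\le\binom{2s}{s+1}$, and
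\[
\frac{\mathcal A^\infty}{\sigma^2}\le2\binom{2s}s+2\binom{2s}{s+1}=\binom{2s+2}{s+1}.
\]

\textbf{Step 4: sharpness.} Take any real polynomial $\pi$ of degree at most $s$ with $\pi(0)=1$ and no zero in the closed disc, and any $\kappa\in(-1,1)$. By Rouch\'e's theorem, $P=\pi-\kappa z^{s+1}\bar\pi$ has no zero in the closed disc either. The autoregressive spectrum $S=(1-\kappa^2)/|P|^2$ satisfies Assumption~\ref{as1}. Since $P+\kappa z^{s+1}\bar P=(1-\kappa^2)\pi$,
\[
\pi S=1/\bar P+\kappa z^{s+1}/P .
\]
This shows that $\pi$ solves the normal equations with $\tau_s=1$, that $J=1/P$, and that $f$ is the constant $\kappa$. Choose $\pi=(1+az)^s$ and $\kappa=-a$, and let $a\uparrow1$. By \eqref{eq:schur}, $\mathcal A^\infty/\sigma^2$ tends to $2\binom{2s}s+2\binom{2s}{s+1}=\binom{2K}K$.\qed

\end{document}
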